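# Unique Stationarity or NP-Hardness: A Dichotomy for Finite-Horizon Distributed LQG Control on Feedback-Closed Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the design of linear distributed controllers for finite-horizon Linear Quadratic Gaussian (LQG) problems. A *structure* specifies which signals interact, which are penalized, and which ones each controller reads and drives. Dimensions and numerical data are arbitrary. We introduce Conditional Quadratic Invariance (CQI), a graph condition that is strictly weaker than Quadratic Invariance (QI) and can be tested in polynomial time. First, we show that under CQI every instance has a unique stationary point, gradient descent converges linearly to the optimal cost, and the optimum is computable in polynomial time. Second, we prove a converse for *feedback-closed* structures, those whose plant sparsity pattern is preserved by admissible feedback. Every fixed feedback-closed structure that violates CQI has instances with arbitrarily bad local minima, and its optimal cost is NP-hard to compute as the dimensions grow. Finally, without assuming closure, we show that if all instances of a structure are uniquely stationary, then a convex QI relaxation solves all of them.

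## 1 Introduction

The controllers of a large network usually act on different parts of the available information. Witsenhausen [2] showed that the classical LQG theory then breaks down. Restricting attention to linear control laws gives a finite-dimensional problem over a finite horizon, but this problem is generally non-convex.

The main tractable case is that of partially nested [3] or Quadratically Invariant (QI) [4] information, where the problem is convex in the Youla parameter. QI is also necessary for convexity of the feasible Youla set [5]. It is not necessary for the success of gradient descent. For example, memoryless state feedback is not QI, yet gradient descent finds the optimal regulator [6, 7]. See [8] for recent results on centralized output feedback.

Furieri and Kamgarpour [1] called a distributed problem *Uniquely Stationary* (US) if all its stationary points are global minima. They proved that QI sparsity constraints give US problems, and they exhibited a US problem that is not QI. They asked for tests of the US property beyond QI and beyond convexity, and whether non-US problems exist in finite horizon. Later work established gradient dominance for QI problems and some other instances [9], and placed the QI case in a general convex lifting framework [10]. These are sufficient conditions. On the negative side, hardness is known for finite alphabets [11, 12] and for stabilization by static gains [13, 14]. These results do not determine which information structures can be handled by gradient descent, or by any efficient algorithm.

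We answer both questions for linear finite-horizon control on feedback-closed structures, with guarantees required for all dimensions and data. Our contributions are as follows.

1. We define Conditional Quadratic Invariance (CQI) and prove that it implies gradient dominance on sublevel sets. It covers QI, memoryless state feedback, and decentralized schemes with bounded memory that belong to neither class.
2. We prove that every fixed feedback-closed structure violating CQI has arbitrarily bad local minima, has exponentially many local minima in other instances, and is NP-hard. Thus, unless P = NP, gradient descent converges globally on *every* feedback-closed structure that admits a polynomial-time algorithm.
3. Without closure, we show that US for all data forces a convex relaxation to be exact. For the noisy output-feedback model of [1], with unrestricted weights and mild conditions on the block patterns, the boundary is exactly QI.

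The sufficiency part builds on two established ideas. One is to enlarge the information until it becomes nested [15, 16, 17]. The other is to recognize irrelevant information through conditional independence, as in stochastic nestedness [18], influence diagrams [19, 20] and sequential teams [21]. Our main contribution is the converse: on a feedback-closed structure where these two ideas fail, the problem is NP-hard.

*Paper structure:* Section 2 states the problem. Section 3 introduces CQI and proves global convergence. Section 4 proves hardness and the dichotomy. Section 5 treats structures that are not feedback-closed, and Section 6 concludes. All lemmas are proved in the Appendix.

## 2 Background and Problem Statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For a set $Z$ of nodes, $x_Z$ stacks the signals $x_v$, $v\in Z$. Directed paths may have length zero. For $n\ge2$, $\operatorname{poly}(n)$ denotes a positive quantity bounded by $n^k$ for an absolute constant $k$, possibly different at each occurrence.

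### 2.2 Problem Setup

We describe the system by its signal graph over the whole horizon. An agent that acts at several times counts as several controllers.

**Definition 1.** A *structure* $\mathcal G$ consists of a finite set $\mathcal V$ of nodes, a set $\mathcal E$ of directed plant edges, a set $\mathcal C\subseteq\mathcal V$ of penalized nodes, and a finite set of controllers. Controller $d$ reads a nonempty set $\mathcal I_d\subseteq \mathcal V$ and drives a nonempty set $\mathcal O_d\subseteq\mathcal V$. The *closed-loop graph* has the edges
$$\mathcal E\cup\bigcup_d(\mathcal I_d\times\mathcal O_d).$$
We require this graph to be acyclic. We also require the set $\mathcal C_d$ of penalized nodes reachable from $\mathcal O_d$ to be nonempty for each $d$. The structure is *feedback-closed* if $\mathcal I_d\times\mathcal O_d\subseteq\mathcal E$ for each $d$.

Paths and reachability refer to the closed-loop graph unless stated otherwise. A controller with $\mathcal C_d=\emptyset$ influences no penalized signal and can be deleted.

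An *instance* of $\mathcal G$ assigns a dimension to every signal $x_v$ and input $u_d$, and specifies
$$x_v=\sum_{(p,v)\in\mathcal E}A_{vp}x_p+\sum_{d:\,v\in\mathcal O_d}B_{vd}u_d+w_v,\qquad u_d=K_dy_d,\quad y_d:=x_{\mathcal I_d}.\tag{1}$$
The noises $w_v\sim\mathcal N(0,\Sigma_v)$ are independent, and $\Sigma_v\succ0$ whenever some controller reads $v$. Compactly, $x=\mathbf Ax+\mathbf Bu+w$ and $u=\mathbf Kx$, where $\mathbf K$ lies in
$$\mathcal K=\{\mathbf K:\ \mathbf K_{dp}=0\text{ for }p\notin\mathcal I_d\}.$$
The instance also specifies block-diagonal weights $\mathbf M$ and $\mathbf R$, with blocks $M_v\succeq0$ and $R_d\succ0$, where $M_v=0$ for $v\notin\mathcal C$. The problem is
$$\mathcal P_K:\qquad J^\star=\min_{\mathbf K\in\mathcal K}J(\mathbf K),\qquad J(\mathbf K)=\mathbb E\big[x^\top\mathbf Mx+u^\top\mathbf Ru\big].\tag{2}$$
We write $\nabla J$ for the gradient within $\mathcal K$. Following [1], an instance is *US* if $\nabla J(\mathbf K)=0$ implies $J(\mathbf K)=J^\star$.

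**Remark 1.** State-space problems with sparsity constraints are obtained by taking the blocks of the states and outputs at all times as nodes. A cost term coupling several signals or inputs is represented by a penalized common child. Correlated noises are represented by a common parent.

**Remark 2.** Feedback closure says that $\mathbf A+\mathbf B\mathbf K$ is again an admissible plant matrix. In other words, the plant may already contain a control law that respects the information constraints. It holds, for example, if each subsystem's controller reads only states that enter that subsystem's dynamics. Any structure becomes feedback-closed when its feedback edges are added to $\mathcal E$, and this leaves the closed-loop graph unchanged.

### 2.3 Quadratic invariance and the QI relaxation

Write $a\prec b$ if a node of $\mathcal I_b$ is reachable from $\mathcal O_a$. This is a strict partial order on the controllers. Define
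$$\mathcal I_b^*=\mathcal I_b\cup\bigcup_{a\prec b}\mathcal I_a,\qquad\mathcal K^*=\{\mathbf K:\ \mathbf K_{dp}=0\text{ for }p\notin\mathcal I_d^*\}.$$
By transitivity,
$$\text{a node of }\mathcal I_b^*\text{ is reachable from }\mathcal O_e\quad\Longrightarrow\quad e\prec b\ \text{ and }\ \mathcal I_e^*\subseteq\mathcal I_b^*.\tag{3}$$

The structure is *QI* if $\mathcal I_b^*=\mathcal I_b$ for every $b$. This is the graph form of the binary test $\mathbf S\boldsymbol\Delta\mathbf S\le\mathbf S$ used in [1]. We call the minimization of $J$ over $\mathcal K^*$ the *QI relaxation*, and we call it *exact* if its value is $J^\star$.

Let $\mathbf G=(I-\mathbf A)^{-1}\mathbf B$. The next lemma restates known facts [1, 4] in our notation.

**Lemma 1.** *For every instance and every $\mathbf K\in\mathcal K^*$, each $\operatorname{Cov}(y_d)$ is positive definite. On $\mathcal K^*$, the function $J$ has compact sublevel sets and exactly one stationary point $\mathbf K^*$, which is its unique minimizer. For rational data, $\mathbf K^*$ is computable exactly in polynomial time.*

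## 3 Conditional Quadratic Invariance: Global Optimality Beyond QI

QI requires each controller to read everything its predecessors read. We require only that the missing signals be irrelevant to it, given what it does read.

### 3.1 Definition and test

A *walk* is a sequence of nodes $v_0,\dots,v_L$, with repetitions allowed, in which consecutive nodes are joined by a closed-loop edge in either direction. An interior position $j$ is a *collider* if $v_{j-1}\to v_j\leftarrow v_{j+1}$. The walk is *open given $Z$* if $v_j\in Z$ holds exactly at the colliders.

**Definition 2.** A structure is *Conditionally Quadratically Invariant* (CQI) if, for every controller $b$, no walk from $\mathcal I_b^*\setminus\mathcal I_b$ to $\mathcal C_b$ is open given $\mathcal I_b$.

Whether a walk may be continued along an edge depends only on its last node and the orientation of its last edge. CQI is therefore decided by one search on $2|\mathcal V|$ states for each controller. This is the Bayes-ball search of [20], and it takes polynomial time.

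The absence of open walks is the classical d-separation criterion [22], which we use in the following form.

**Lemma 2.** *Let $\mathbf K\in\mathcal K$ and $p,q\notin Z$. If no walk from $q$ to $p$ is open given $Z$, then $\operatorname{Cov}(x_p,x_q\mid x_Z)=0$.*

### 3.2 Global optimality of gradient descent

The following theorem does not need feedback closure.

**Theorem 1.** *Consider any instance of a CQI structure. Let $\rho=\lambda_{\min}(\mathbf R)$ and $\sigma(\mathbf K)=\min_d\lambda_{\min}(\operatorname{Cov}(y_d))$. For every $\mathbf K\in\mathcal K$,*
$$J(\mathbf K)-J(\mathbf K^*)\le\frac{\|I-\mathbf K\mathbf G\|^2}{4\rho\,\sigma(\mathbf K)}\,\|\nabla J(\mathbf K)\|_F^2.\tag{4}$$
*Consequently, $\mathbf K^*$ lies in $\mathcal K$ and is the only stationary point of $\mathcal P_K$. For every $\mathbf K_0\in\mathcal K$ and every sufficiently small $\eta>0$, the iteration*
$$\mathbf K_{t+1}=\mathbf K_t-\eta\nabla J(\mathbf K_t)$$
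*satisfies $J(\mathbf K_t)\to J^\star$ at a linear rate.*

**Proof.** *Step 1: cost difference.* Let $(x,u)$ and $(x',u')$ be the signals generated from the same noise by $\mathbf K\in\mathcal K$ and $\mathbf K'\in\mathcal K^*$. Set
$$\Phi=(I-\mathbf A-\mathbf B\mathbf K)^{-1},\qquad\delta=(\mathbf K'-\mathbf K)x',\qquad\tilde x=x'-x,\qquad\tilde u=u'-u.$$
Then $\tilde x=\Phi\mathbf B\delta=\mathbf G\tilde u$ and $\tilde u=\mathbf K\tilde x+\delta$. Expanding the cost gives
$$J(\mathbf K')-J(\mathbf K)=2\,\mathbb E[\lambda^\top\delta]+\mathbb E\big[\tilde x^\top\mathbf M\tilde x+\tilde u^\top\mathbf R\tilde u\big],\tag{5}$$
where
$$\lambda=\mathbf Ru+\mathbf B^\top\Phi^\top(\mathbf Mx+\mathbf K^\top\mathbf Ru).$$
In particular, the gradient with respect to $K_b$ is $2\,\mathbb E[\lambda_by_b^\top]$. The conditional expectation $\hat\lambda_b=\mathbb E[\lambda_b\mid y_b]$ equals $\mathbb E[\lambda_by_b^\top]\operatorname{Cov}(y_b)^{-1}y_b$. Hence
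$$g^2:=\sum_b\mathbb E\|\hat\lambda_b\|^2\le\frac{\|\nabla J(\mathbf K)\|_F^2}{4\sigma(\mathbf K)}.\tag{6}$$

*Step 2: $\lambda_b-\hat\lambda_b$ is uncorrelated with $x_{\mathcal I_b^*}$.* The block $(\Phi\mathbf B)_{vb}$ vanishes unless $v$ is reachable from $\mathcal O_b$. So $\lambda_b$ is a linear function of $y_b$, of $x_{\mathcal C_b}$, and of the $y_e$ with $b\prec e$.

Fix $q\in\mathcal I_b^*\setminus\mathcal I_b$. By CQI, no walk from $q$ to $\mathcal C_b$ is open given $\mathcal I_b$. Suppose an open walk led from $q$ to a node $p\in\mathcal I_e\setminus\mathcal I_b$ with $b\prec e$. Extend it by a directed path from $p$ through $\mathcal O_e$ to $\mathcal C_e\subseteq\mathcal C_b$. The added nodes are reachable from $\mathcal O_b$, so they lie outside $\mathcal I_b$. The extended walk is open, a contradiction.

Lemma 2 now gives $\operatorname{Cov}(\lambda_b,x_q\mid y_b)=0$. For $q\in\mathcal I_b$ the claim holds by the definition of $\hat\lambda_b$.

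*Step 3: $\delta_b$ is a linear function of $x_{\mathcal I_b^*}$.* We have
$$x'=x+(I-\mathbf A-\mathbf B\mathbf K')^{-1}\mathbf B\,(\mathbf K'-\mathbf K)x.$$
Each node of $\mathcal I_e^*$ already reaches each node of $\mathcal O_e$, so $\mathbf K'$ creates no new reachability. For $q\in\mathcal I_b^*$, it follows that $x_q'-x_q$ is a linear function of the signals $x_{\mathcal I_e^*}$ for which $\mathcal O_e$ reaches $q$. By (3), these sets lie in $\mathcal I_b^*$. Since $\delta_b$ is linear in $x'_{\mathcal I_b^*}$, the claim follows.

*Step 4: conclusion.* Steps 2 and 3 give $\mathbb E[\lambda^\top\delta]=\sum_b\mathbb E[\hat\lambda_b^\top\delta_b]$. Let $r^2=\mathbb E\|\delta\|^2$. Since $\delta=(I-\mathbf K\mathbf G)\tilde u$, equation (5) yields
$$J(\mathbf K')-J(\mathbf K)\ge-2gr+\frac{\rho\,r^2}{\|I-\mathbf K\mathbf G\|^2}\ge-\frac{\|I-\mathbf K\mathbf G\|^2}{\rho}\,g^2.$$
Taking $\mathbf K'=\mathbf K^*$ and using (6) proves (4).

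By Lemma 1, $J$ attains its minimum on $\mathcal K$. By (4), every stationary point of $\mathcal P_K$ minimizes $J$ on $\mathcal K^*$, and so equals $\mathbf K^*$.

The sublevel set of $\mathbf K_0$ is compact, so the coefficient in (4) is at most some $\beta$ on it. As $J$ is a polynomial, every sufficiently small $\eta$ makes a step from this set decrease $J$ by at least $\frac\eta2\|\nabla J\|_F^2$. As in [23],
$$J(\mathbf K_{t+1})-J^\star\le\Big(1-\frac{\eta}{2\beta}\Big)\big(J(\mathbf K_t)-J^\star\big).\qquad\blacksquare$$

### 3.3 Examples

Every QI structure is CQI, since the sets $\mathcal I_b^*\setminus\mathcal I_b$ are empty.

*CQI beyond QI.* Consider penalized subsystem states $x_t^i$, $0\le t\le N$, with arbitrary plant edges from time $t$ to time $t+1$. Controller $(i,t)$ drives $x_{t+1}^i$. Fix a period $h$, and let $\tau$ be the largest multiple of $h$ with $\tau\le t$. The controller reads its own state $x_t^i$, the full state $x_\tau$, and the full states $x_s$ for $\tau<s<t$. Everything before time $\tau$ is forgotten.

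For $N>h$ this structure is not QI. However, all nodes missing from controller $(i,t)$ precede time $\tau$, and no closed-loop edge jumps over that time. A walk from a missing node to a future cost must leave some node at time $\tau$ along an outgoing edge. That node is read and is not a collider, so the structure is CQI.

For $h=1$ this is memoryless state feedback. For $h\ge2$ and several subsystems, it is a decentralized scheme whose memory does not grow with the horizon.

*A structure that is not CQI.* Witsenhausen's example has the edges $x_0\to x_1\to x_2$ and $x_1\to y$, with $x_2$ penalized. The first controller reads $x_0$ and drives $x_1$. The second reads $y$ and drives $x_2$. The walk $x_0\to x_1\to x_2$ is open given $\{y\}$.

## 4 Hardness Without Conditional Quadratic Invariance

We show that every violation of CQI in a feedback-closed structure contains the same signaling problem, and that this problem is NP-hard.

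### 4.1 A common obstruction

For $n\times n$ matrices $P\succ0$, $W\succ0$ and $X_0$, define
$$F(X)=\operatorname{tr}\big((X-X_0)^\top P(X-X_0)\big)+\operatorname{tr}\big(W(I+X^\top X)^{-1}\big),\qquad X\in\mathbb R^{n\times n}.\tag{7}$$
This is a vector variant of Witsenhausen's problem with linear laws. One controller sees $\xi\sim\mathcal N(0,I)$ and pays to move a signal from $X_0\xi$ to $X\xi$. Another sees that signal in unit noise and estimates $\xi$.

**Lemma 3.** *Let $\mathcal G$ be feedback-closed and not CQI. There are arbitrarily small rational numbers $\gamma>0$ with the following property. For all $n,P,W,X_0$, there are an instance of $\mathcal G$ with dimensions at most $3n$ and an affine surjection $\mathbf K\mapsto X(\mathbf K)$ such that*
$$\min\{J(\mathbf K):\mathbf K\in\mathcal K,\ X(\mathbf K)=X\}=F(X)+\gamma\operatorname{tr}W\qquad\text{for all }X.\tag{8}$$
*The minimum is attained at exactly one $\mathbf K$. For fixed $\mathcal G$ and $\gamma$, the instance is computable in polynomial time from rational $P,W,X_0$.*

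For $X_0=0$, minimizing (7) is a linear coding problem of the kind solved by diagonalization in [24]. With distinct diagonal weights, each channel can use either sign at the same cost. A small $X_0$ couples these signs. Signs and cuts are also used in [25] to prove hardness of a trace minimization over orthogonal matrices.

For a graph $H$ on $\{1,\dots,n\}$ and $s\in\{\pm1\}^n$, let $\operatorname{cut}(s)$ be the number of edges $ij$ with $s_i\ne s_j$.

**Lemma 4.** *Given $H$ with $n\ge2$, one can compute in polynomial time rational $P,W,X_0$ and rational numbers $\Gamma$ and $\varepsilon>0$ with the following properties.*

1. *The number $1/\varepsilon$ and the entries of $P,W,X_0$ are bounded in magnitude by $\operatorname{poly}(n)$.*
2. *$F$ has distinct strict local minimizers $\hat X_s$, $s\in\{\pm1\}^n$, which include all global minimizers.*
3. *For every $s$,*
$$\big|F(\hat X_s)-\Gamma+\varepsilon^2\operatorname{cut}(s)\big|\le\varepsilon^2/4.\tag{9}$$

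### 4.2 Spurious local minima and NP-hardness

**Theorem 2.** *Fix a feedback-closed structure that is not CQI.*

1. *For every $\Lambda>1$, some instance with dimensions at most $3$ has a strict local minimum of cost at least $\Lambda J^\star>0$.*
2. *For every $n\ge2$, some instance with dimensions at most $3n$ has at least $2^n-2$ strict local minima that are not global.*
3. *Computing $J^\star$ for rational instances is NP-hard. For some constant $k$, this remains true within a factor $1+n_x^{-k}$, where $n_x$ is the dimension of $x$.*

**Proof.** Let $\bar X$ be a strict local minimizer of $F$, and let $\bar{\mathbf K}$ attain (8) at $\bar X$. A nearby $\mathbf K\ne\bar{\mathbf K}$ has a larger cost: by (8) if $X(\mathbf K)\ne\bar X$, and by uniqueness otherwise. So $\bar{\mathbf K}$ is a strict local minimizer of $J$.

1) Take $n=1$, $m\ge5$, $\gamma\le m^{-2}$, and
$$F(X)=\frac{(X-m)^2}{m^2}+\frac1{1+X^2}.$$
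Since $F(-1)<2=F(0)$, the minimum of $F$ on $(-\infty,0]$ is attained in the interior. It is a strict local minimum because $F$ is a nonconstant rational function, and its value is at least $1$. On the other hand, $0<J^\star\le F(m)+\gamma\le2m^{-2}$. Choose $m^2\ge2\Lambda$.

2) Apply Lemma 4 to a star on $n$ vertices. Exactly two sign vectors give a maximum cut. By (9), the other $2^n-2$ minimizers are not global.

3) Fix $\gamma\le1$, and apply Lemmas 4 and 3 to an arbitrary graph $H$. By (8) and (9), the number $(\Gamma+\gamma\operatorname{tr}W-J^\star)/\varepsilon^2$ is within $1/4$ of the maximum cut. Moreover,
$$J^\star\le F(X_0)+\operatorname{tr}W\le2\operatorname{tr}W\le\operatorname{poly}(n),$$
and $n_x\ge n$. For large $k$, a relative error $n_x^{-k}$ therefore gives an absolute error below $\varepsilon^2/4$. Rounding recovers the size of a maximum cut, which is NP-hard to compute [26]. $\blacksquare$

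### 4.3 The dichotomy

We can now state the main result.

**Theorem 3.** *For a feedback-closed structure, the following statements are equivalent.*

1. *The structure is CQI.*
2. *Every instance is US.*
3. *In every instance, every local minimum is global.*
4. *In every instance, the QI relaxation is exact.*

*They can be decided in polynomial time. If they hold, the optimal linear controller of a rational instance is computable exactly in polynomial time. Otherwise, computing the optimal cost on this fixed structure is NP-hard.*

**Proof.** Theorem 1 gives $1\Rightarrow2$ and $1\Rightarrow4$. The implication $2\Rightarrow3$ is immediate, and Theorem 2 gives $3\Rightarrow1$.

For $4\Rightarrow1$, suppose CQI fails and apply Lemma 3 to $F(X)=X^2/2+2/(1+X^2)$. Its global minimizers are $\pm1$, so $\mathcal P_K$ has two global minimizers. If the relaxation were exact, both would minimize $J$ on $\mathcal K^*$, contradicting Lemma 1.

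The algorithmic claims follow from Section 3.1, Lemma 1 and Theorems 1 and 2. $\blacksquare$

## 5 Structures That Are Not Feedback-Closed

Closure cannot simply be dropped from Theorem 3. Take three nodes $q,p,c$, with $c$ penalized and no plant edges. Let three controllers act from $q$ to $p$, from $p$ to $c$, and from $q$ to $c$. This structure is not CQI. Yet for a fixed first gain, $J$ is a constant plus a positive definite quadratic form in the other two gains. These vanish at any stationary point, and then so does the first. Thus every instance is US.

We give two results that do not require closure.

### 5.1 Unique stationarity forces an exact relaxation

The next proof enlarges an instance by a direct sum, a device familiar from dimension-free convexity [27].

**Theorem 4.** *Let $\mathcal G$ be any structure whose instances are all US. Then, in every instance, $\mathbf K^*$ is the only stationary point of $\mathcal P_K$. In particular, the QI relaxation is exact and solves rational instances in polynomial time.*

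**Proof.** Let $\mathbf K$ be a stationary point of $\mathcal P_K$; one exists by compactness. By Lemma 1, it suffices to show that $\mathbf K$ is stationary on $\mathcal K^*$.

Suppose it is not. Then there are controllers $a\prec b$, a node $q\in\mathcal I_a\setminus\mathcal I_b$, coordinates $i,j$ and a number $h$ such that adding $h\,x_{q,j}$ to $u_{b,i}$ lowers the cost by some $\Delta>0$.

Cut a path from $\mathcal O_a$ to $\mathcal I_b$ at its edges outside $\mathcal E$. This gives controllers $a=d_1,\dots,d_m=b$ and plant paths from $\mathcal O_{d_l}$ to $\mathcal I_{d_{l+1}}$. Add one coordinate to every node on these paths, and one input to each of $d_1,\dots,d_{m-1}$. Let the plant copy the new input of $d_l$ along the $l$-th path. Give the new coordinates noise variance $\theta>0$ and weight zero, and give the new inputs weight $\theta$. The plant does not couple old and new coordinates.

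Padded with zeros, $\mathbf K$ keeps its cost and is stationary in the enlarged instance:

- Derivatives in the old gains vanish by assumption.
- Derivatives in gains between old and new coordinates vanish by symmetry, on reversing the sign of all new coordinates and inputs.
- Gains among the new coordinates add a nonnegative cost that vanishes at zero.

Now let $d_1$ copy $x_{q,j}$ to its new input, let the intermediate controllers relay it, and let $b$ add $h$ times the received value to $u_{b,i}$. This controller is admissible, and its cost tends to $J(\mathbf K)-\Delta$ as $\theta\to0$. So the enlarged instance is not US for small $\theta$, a contradiction. $\blacksquare$

### 5.2 Noisy output feedback with unrestricted weights

Consider the model of [1],
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,$$
with positive definite measurement noise and arbitrary weights $M_t\succeq0$, $R_t\succ0$. Partition the state, input and output into fixed numbers of blocks of arbitrary sizes. Fix the horizon $N$, block patterns for $A_t,B_t,C_t$, and a causal block pattern $\mathbf S$ for the controller. Let $\boldsymbol\Delta$ record which input blocks have a plant path to which output blocks.

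**Proposition 1.** *Suppose that the diagonal blocks of each $A_t$ are free, and that every block column of $B_t$ and every block row of $C_t$ contains a free block. If $\mathbf S\boldsymbol\Delta\mathbf S\le\mathbf S$, every instance is US. Otherwise, all conclusions of Theorem 2 hold, with block sizes at most $4$ and $4n$ in place of $3$ and $3n$.*

**Proof.** The first claim is [1, Theorem 2]. If the test fails, there are input blocks $a,b$ and output blocks $q,p$ such that $a$ reads $q$, $b$ reads $p$ but not $q$, and a plant path leads from $a$ to $p$.

Given (7) and $\theta>0$, inject $\zeta\sim\mathcal N(0,I_n)$ into a state block measured by $q$. Let $y_q=\xi$ be $\zeta$ plus noise of covariance $\theta I$. Route $u_a$ along the plant path so that $y_p$ is $u_a$ plus noise of covariance $(1+\theta)I$. All other outputs are pure noise, inputs other than $u_a,u_b$ have no effect, and there is no other process noise.

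Use the diagonal blocks of $A_t$ to store $\zeta,u_a,u_b$ in separate coordinates until time $N$, without measuring them further. Set
$$P'=\frac{P}{(1+\theta)^2},\qquad X_1=(1+\theta)^2X_0,\qquad W'=(1+\theta)^2W.$$
Give $u_a$ and $u_b$ the weights $\theta P'$ and $\theta W'$, and let the only state cost be the terminal cost
$$(u_a-X_1\zeta)^\top P'(u_a-X_1\zeta)+(u_b-\zeta)^\top W'(u_b-\zeta).$$

Let $X$ be the gain from $y_q$ to $u_a$. Adding pure-noise outputs to $u_a$ strictly raises its cost and cannot improve the estimation of $\zeta$. For $u_a=X\xi$, the terms containing $P'$ have expectation
$$\operatorname{tr}\big((X-X_0)^\top P(X-X_0)\big)+\big((1+\theta)^2-1\big)\operatorname{tr}(X_0^\top PX_0).$$
Also,
$$\operatorname{Cov}(\zeta\mid y_p)=\frac{\theta I+(I+X^\top X)^{-1}}{1+\theta}.$$
The terms containing $W'$ are uniquely minimized by $u_b=\mathbb E[\zeta\mid y_p]/(1+\theta)$, with value
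$$\operatorname{tr}\big(W(I+X^\top X)^{-1}\big)+\theta(2+\theta)\operatorname{tr}W.$$
The remaining inputs are optimally zero.

Thus (8) holds, with a unique minimizer, after replacing $\gamma\operatorname{tr}W$ by an explicit constant that tends to zero with $\theta$. The proof of Theorem 2 applies, with small $\theta$ for its first claim and $\theta=1$ for the other two. $\blacksquare$

In particular, non-US problems exist in the model of [1], on every non-QI pattern covered by Proposition 1.

## 6 Conclusions

We have classified the feedback-closed structures of finite-horizon distributed LQG control with linear controllers. A polynomial-time graph test separates those on which gradient descent always reaches the global optimum from those on which the optimal cost is NP-hard to compute. On any structure, closed or not, unique stationarity for all data implies that the QI relaxation is exact.

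These statements range over all dimensions and data, so a particular instance of a non-CQI structure may still be US. They do not cover gains tied across time, as in the non-QI example of [1], or infinite horizons. An exact graph test for arbitrary structures that are not feedback-closed remains open.

## Appendix

### Proof of Lemma 1

Let $\mathcal Y$ be the set of nodes read by some controller. For $\mathbf K\in\mathcal K^*$, the matrix $\Phi=(I-\mathbf A-\mathbf B\mathbf K)^{-1}$ is unit triangular in a topological order of the closed-loop graph. Hence
$$\operatorname{Cov}(x_{\mathcal Y})\succeq\Phi_{\mathcal Y\mathcal Y}\operatorname{Cov}(w_{\mathcal Y})\Phi_{\mathcal Y\mathcal Y}^\top\succ0.$$

By (3), $\mathbf K\mathbf G$ is nilpotent and $\mathbf K\mathbf G\mathbf K'\in\mathcal K^*$ for all $\mathbf K,\mathbf K'\in\mathcal K^*$. So
$$\mathbf Q=(I-\mathbf K\mathbf G)^{-1}\mathbf K,\qquad\mathbf K=(I+\mathbf Q\mathbf G)^{-1}\mathbf Q$$
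are mutually inverse polynomial maps of $\mathcal K^*$ onto itself.

With $x^0=(I-\mathbf A)^{-1}w$, we have $u=\mathbf Qx^0$ and $x=x^0+\mathbf G\mathbf Qx^0$. Thus $J$ is quadratic in $\mathbf Q$. It is strictly convex because $\mathbf R\succ0$ and $\operatorname{Cov}(x^0_{\mathcal Y})\succ0$. This proves the claims on sublevel sets and stationary points. Computing $\mathbf K^*$ takes one rational linear system of polynomial size and matrix inversions. $\blacksquare$

### Proof of Lemma 2

Delete the closed-loop edges leaving $Z$, and let $e_v$ be the resulting signals. By induction in topological order, $x_v-e_v$ is a linear function of the $x_z$ with $z\in Z$ preceding $v$. Hence $x_Z$ and $e_Z$ determine each other linearly, and
$$\operatorname{Cov}(x_p,x_q\mid x_Z)=\operatorname{Cov}(e_p,e_q\mid e_Z).$$

Join two distinct nodes of $Z\cup\{p,q\}$ if they have a common ancestor in the pruned graph, counting a node as its own ancestor. The two paths from this ancestor form a walk without colliders. Its interior avoids $Z$, and it points into each endpoint that lies in $Z$. A shortest chain of joined nodes from $q$ to $p$ would therefore give an open walk.

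So $p$ and $q$ lie in different components of the joining relation. Different components depend on disjoint sets of noises, which proves the claim. $\blacksquare$

### Proof of Lemma 3

*Step 1: a shortest walk.* Fix a controller $b$ at which CQI fails. Let $q=v_0,\dots,v_L=c$ be a shortest walk from $\mathcal I_b^*\setminus\mathcal I_b$ to $\mathcal C_b$ that is open given $\mathcal I_b$. Choose $a\prec b$ with $q\in\mathcal I_a$.

By minimality, no position after $0$ lies in $\mathcal I_b^*\setminus\mathcal I_b$, and $c$ occurs only at the end. Each node occurs at most twice. Otherwise, two of its occurrences would be entered with the same edge orientation, and the part between them could be removed.

*Step 2: walk blocks.* Each signal will be a stack of $n$-dimensional blocks with independent noises. Fix a small rational $\theta>0$. For each position $j$, place a block $\xi_j$ in $x_{v_j}$. It equals its noise plus the sum of those $\xi_i$, $i=j\pm1$, for which $v_i\to v_j$. If there is no such $i$, call $j$ a *source* and give its noise covariance $I$. Otherwise use covariance $\theta I$. Closure ensures that all edges used here and below are plant edges.

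Write $\xi=\xi_0$ and $\zeta=\xi_L$. Let $z$ stack the collider blocks, and let $z_a$ stack those located in $\mathcal I_a$. All covariances between blocks are multiples of $I$, with coefficients independent of $n$. Gaussian regression gives
$$\zeta=\alpha\xi+(\text{linear function of }z)+e,$$
$$\operatorname{Cov}(e)=\nu I,\qquad\operatorname{Cov}(\xi\mid z)=\kappa I,\qquad\operatorname{Cov}(\xi\mid z_a)=\kappa_aI,\qquad\operatorname{Cov}(\zeta)=c_\zeta I,$$
where $e$ is independent of $(\xi,z)$ and all scalars are rational.

Sources and colliders alternate along the walk. At $\theta=0$, with source blocks $s_1,\dots,s_m$,
$$\xi=s_1,\qquad\zeta=s_m,\qquad z=(s_1+s_2,\dots,s_{m-1}+s_m).$$
Then $(\xi,z)$ is nondegenerate, $\alpha=\pm1$ and $\nu=0$. By continuity, as $\theta\to0$ we have $\alpha^2\to1$ and $\nu\to0$, while $\kappa$ and $\kappa_a$ have positive limits.

*Step 3: the rest of the instance.* Choose a directed path from $\mathcal O_a$ to $\mathcal I_b$ that meets $\mathcal I_b$ only at its end. Place a new block at each of its $\ell$ nodes, with noise covariance $(\kappa/\ell)I$. The first block receives $u_a+X_0\xi$, using the edge from $q$ to $\mathcal O_a$. Each later block receives the preceding one. The last block is
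$$\chi=u_a+X_0\xi+n_1,\qquad\operatorname{Cov}(n_1)=\kappa I.$$

Similarly, carry $u_b$ in new blocks along a directed path with $\ell'$ nodes from $\mathcal O_b$ to $c$, using noise covariance $\theta I$. The last block is $\psi=u_b+n_2$, with $\operatorname{Cov}(n_2)=\ell'\theta I$.

Give each unused node an independent scalar noise, and let $\omega$ stack these noises. The two paths are disjoint by acyclicity, so each dimension is at most $3n$. Set
$$W'=\frac{1+\theta}{\alpha^2\kappa}W,\qquad R_a=\frac{P}{\kappa_a},\qquad R_b=\theta W'.$$
The only state cost is $(\psi-\zeta)^\top W'(\psi-\zeta)$, at node $c$. Every other controller has a scalar input with weight one and no effect. Its unique optimal gain is zero.

*Step 4: partial minimization.* By Step 1 and acyclicity, $a$ reads exactly $\xi$, $z_a$ and part of $\omega$. Controller $b$ reads exactly $z$, $\chi$ and part of $\omega$. Write
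$$u_a=(X-X_0)\xi+X'z_a+X''\omega,$$
which defines $X=X(\mathbf K)$. Then
$$\mathbb E[u_a^\top R_au_a]\ge\operatorname{tr}\big((X-X_0)^\top P(X-X_0)\big).\tag{10}$$
Equality holds exactly when $X''\omega=0$ and $X'z_a=-(X-X_0)\mathbb E[\xi\mid z_a]$.

For fixed $K_a$, the remaining cost is uniquely minimized by $u_b=\mathbb E[\zeta\mid y_b]/(1+\theta)$. Its value is
$$\Big(\ell'\theta+\frac{\theta c_\zeta}{1+\theta}\Big)\operatorname{tr}W'+\frac{\operatorname{tr}\big(W'\operatorname{Cov}(\zeta\mid y_b)\big)}{1+\theta}.\tag{11}$$
Revealing all of $\omega$ can only reduce the conditional covariance, so
$$\operatorname{Cov}(\zeta\mid y_b)\succeq\operatorname{Cov}(\zeta\mid z,\,X\xi+n_1)=\nu I+\alpha^2\kappa(I+X^\top X)^{-1},\tag{12}$$
with equality if $X''\omega=0$.

Combining (10)–(12) proves (8) and uniqueness, with
$$\gamma=\frac{(1+\theta)\ell'\theta+\theta c_\zeta+\nu}{\alpha^2\kappa}.$$
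This tends to zero with $\theta$. For fixed $\mathcal G$ and $\theta$, the construction takes polynomial time. $\blacksquare$

### Proof of Lemma 4

Let $\tau_i=1+i^2$ and $T=\operatorname{diag}(\tau_1,\dots,\tau_n)$. For $i\ne j$, put
$$c_{ij}=2\tau_i\tau_j\Big(\frac1{(i-j)^2}-\frac1{(i+j)^2}\Big).$$
Both $c_{ij}$ and $1/c_{ij}$ are at most $\operatorname{poly}(n)$. By bisection, compute a symmetric rational matrix $E$ with $|c_{ij}E_{ij}^2-1|\le1/(4n^2)$ on the edges of $H$, and with zeros elsewhere.

Set $P=T^{-1}$, $W=T$ and $X_0=\varepsilon TE$. Here $\varepsilon=n^{-k_0}$ for a sufficiently large absolute integer $k_0$, on which none of the polynomial bounds below depends. Then
$$F(X)=f(X)-2\varepsilon\langle E,X\rangle+\Gamma_0,$$
where $\Gamma_0=2n-\operatorname{tr}T^{-1}+\varepsilon^2\operatorname{tr}(ETE)$ and
$$f(X)=\operatorname{tr}\big(T^{-1}(I+XX^\top)\big)+\operatorname{tr}\big(T(I+X^\top X)^{-1}\big)-2n.$$
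Let $X_s=\operatorname{diag}(x_1,\dots,x_n)$ with $x_i=s_i\,i$. We have $f(X_s)=0$ and $\langle E,X_s\rangle=0$.

*Step 1: localization.* We claim that $f\ge0$ and that
$$f(X)\le\varphi\le\frac1{3\tau_n^2}\quad\Longrightarrow\quad\min_s\|X-X_s\|_F\le\operatorname{poly}(n)\sqrt\varphi.\tag{13}$$

Let $D$ be doubly stochastic, $(a_i)$ nonincreasing and $(b_k)$ nondecreasing. Summation by parts gives
$$\sum_{i,k}D_{ik}a_ib_k-\sum_ia_ib_i=\sum_{l,m<n}(a_l-a_{l+1})(b_{m+1}-b_m)\Big(\min(l,m)-\sum_{i\le l,\,k\le m}D_{ik}\Big).\tag{14}$$
All terms on the right are nonnegative. For $l=m$, the last factor equals both $\sum_{i\le l<k}D_{ik}$ and $\sum_{k\le l<i}D_{ik}$. So each off-diagonal entry of $D$ is bounded by one of these factors.

Write $X=U\operatorname{diag}(\sigma_1,\dots,\sigma_n)V^\top$ with nondecreasing singular values, and set $\mu_k=1+\sigma_k^2$. The two traces in $f$ are $\sum U_{ik}^2\mu_k/\tau_i$ and $\sum V_{ik}^2\tau_i/\mu_k$. Applying (14) to each shows that $f(X)$ equals
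$$\sum_i\frac{(\mu_i-\tau_i)^2}{\mu_i\tau_i}$$
plus two nonnegative sums of the form (14).

Under the hypothesis of (13), $\mu_i\le3\tau_i$, and so $(\mu_i-\tau_i)^2\le3\tau_n^2\varphi\le1$. This gives $|\sigma_i-i|\le\operatorname{poly}(n)\sqrt\varphi$ and $\mu_{i+1}-\mu_i\ge1$. All consecutive gaps in the sequences $\tau_i,1/\tau_i,\mu_i,1/\mu_i$ are then at least $1/\operatorname{poly}(n)$.

The terms with $l=m$ in (14) now give $U_{ik}^2,V_{ik}^2\le\operatorname{poly}(n)\varphi$ for $i\ne k$. Hence $U$ and $V$ are within $\operatorname{poly}(n)\sqrt\varphi$ of diagonal sign matrices. This proves (13).

*Step 2: second-order expansion.* Expanding the inverse around $I+X_s^2=T$ shows that $f(X_s+Z)$ has no linear part and has quadratic part
$$q_s(Z)=\sum_{i,j}\Big(\frac1{\tau_i}-\frac1{\tau_j}\Big)Z_{ij}^2+\sum_{i,j}\frac{(x_iZ_{ij}+x_jZ_{ji})^2}{\tau_i\tau_j}.$$
Grouping $(i,j)$ with $(j,i)$ gives
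$$q_s(Z)=\sum_i\frac{4i^2Z_{ii}^2}{\tau_i^2}+\sum_{i<j}\frac{(x_i+x_j)^2(Z_{ij}+Z_{ji})^2+(x_i-x_j)^2(Z_{ij}-Z_{ji})^2}{2\tau_i\tau_j}.$$
Since $|x_i\pm x_j|\ge1$ for $i\neq j$, we have $q_s(Z)\ge\|Z\|_F^2/\tau_n^2$. Minimizing pair by pair,
$$\min_Z\big(q_s(Z)-2\varepsilon\langle E,Z\rangle\big)=-\varepsilon^2\sum_{i<j}\frac{2\tau_i\tau_jE_{ij}^2}{(x_i+x_j)^2}=-\varepsilon^2\Gamma_1-\varepsilon^2\sum_{i<j:\ s_i\ne s_j}c_{ij}E_{ij}^2,\tag{15}$$
where $\Gamma_1=\sum_{i<j}2\tau_i\tau_jE_{ij}^2/(i+j)^2$. The last sum is within $1/8$ of $\operatorname{cut}(s)$. The minimizer in (15) has norm at most $\operatorname{poly}(n)\varepsilon$.

*Step 3: local minima.* Since $\|(I+X^\top X)^{-1}\|\le1$, the third derivatives of $f$ are bounded by $\operatorname{poly}(n)$ on the unit ball around $X_s$. So there is a radius $r<1/2$, with $1/r\le\operatorname{poly}(n)$, such that $\nabla^2f\succeq\tau_n^{-2}I$ on each ball $\mathcal B_s=\{X:\|X-X_s\|_F\le r\}$. These balls are disjoint, and $F$ is strictly convex on each. On $\mathcal B_s$,
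$$F(X_s+Z)-F(X_s)\ge\frac{\|Z\|_F^2}{2\tau_n^2}-2\varepsilon\|E\|_F\|Z\|_F.$$

The minimizer $\hat X_s$ of $F$ on $\mathcal B_s$ is therefore within $\operatorname{poly}(n)\varepsilon$ of $X_s$. For large $k_0$ it is interior, and hence a strict local minimizer. By Taylor's theorem, $F(\hat X_s)-\Gamma_0$ differs from (15) by at most $\operatorname{poly}(n)\varepsilon^3\le\varepsilon^2/8$. This proves (9) with $\Gamma=\Gamma_0-\varepsilon^2\Gamma_1$.

*Step 4: global minima.* The function $F$ is coercive. Any global minimizer $X$ satisfies $F(X)\le F(X_s)$, so $f(X)\le2\varepsilon\|E\|_F\|X\|_F$. Together with $\|X\|_F^2\le\tau_n(f(X)+2n)$, this gives $\|X\|_F\le\operatorname{poly}(n)$, and then $f(X)\le\operatorname{poly}(n)\varepsilon$. For large $k_0$, (13) places $X$ in some $\mathcal B_s$. Thus $X=\hat X_s$. $\blacksquare$

## References

[1] L. Furieri and M. Kamgarpour, "First order methods for globally optimal distributed controllers beyond quadratic invariance," *American Control Conference*, 2020. arXiv:1909.10999.

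[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[3] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[4] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[5] L. Lessard and S. Lall, "Convexity of decentralized controller synthesis," arXiv:1305.5859.

[6] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[7] B. Hambly, R. Xu and H. Yang, "Policy gradient methods for the noisy linear quadratic regulator over a finite horizon," *SIAM J. Control Optim.*, vol. 59, 2021.

[8] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875.

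[9] L. Furieri, Y. Zheng and M. Kamgarpour, "Learning the globally optimal distributed LQ regulator," arXiv:1912.08774.

[10] Y. Zheng, C.-F. Pai and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting," arXiv:2406.04001.

[11] C. H. Papadimitriou and J. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control Optim.*, vol. 24, 1986.

[12] A. Olshevsky, "On the inapproximability of the discrete Witsenhausen problem," arXiv:1904.05701.

[13] V. Blondel and J. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[14] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728.

[15] K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part II," *IEEE Trans. Autom. Control*, vol. 17, 1972.

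[16] M. Rotkowitz and N. Martins, "On the nearest quadratically invariant information constraint," arXiv:1109.6259.

[17] W. Lin and E. Bitar, "A convex information relaxation for constrained decentralized control design problems," arXiv:1708.03991.

[18] S. Yüksel, "Stochastic nestedness and the belief sharing information pattern," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[19] S. L. Lauritzen and D. Nilsson, "Representing and solving decision problems with limited information," *Management Science*, vol. 47, 2001.

[20] R. D. Shachter, "Bayes-ball: The rational pastime," *Uncertainty in Artificial Intelligence*, 1998.

[21] A. Mahajan and S. Tatikonda, "An algorithmic approach to identify irrelevant information in sequential teams," *Automatica*, vol. 61, 2015.

[22] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[23] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, 1963.

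[24] K.-H. Lee and D. P. Petersen, "Optimal linear coding for vector channels," *IEEE Trans. Commun.*, vol. 24, 1976.

[25] "A rank-one linear term makes orthogonal trace minimization NP-hard," arXiv:2612.06647.

[26] M. R. Garey, D. S. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, 1976.

[27] J. W. Helton and S. McCullough, "Convex noncommutative polynomials have degree two or less," *SIAM J. Matrix Anal. Appl.*, vol. 25, 2004.
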